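# VPNets match unconstrained networks up to a polynomial overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Zhu, Zhang, Tang and Liu proved that volume-preserving networks (VPNets) approximate every source-free flow map, without bounding their size. We bound it in terms of any ordinary network that performs the same task. Suppose an ordinary network of size $S$ approximates a source-free field on $\mathbb R^D$ within $\delta$. Then a VPNet of size polynomial in $S$, $D$ and $1/\delta$ approximates the flow map within $\mathrm{poly}(D)\,\delta\log(1/\delta)$. If $D\ge3$ and the ordinary network approximates a $C^s$ flow map itself, then size polynomial in $S$, $D$ and $\log(1/\delta)$ gives error $\mathrm{poly}(D)\,\delta^{1-1/s}$. The errors are uniform, and no coordinates are added. In the plane, the second statement is false unless #SAT has polynomial-size circuits.

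## 1. Introduction

Networks that learn a dynamical system are often designed to share a geometric property with its flow. SympNets [4] are symplectic for every choice of weights, and the layers of NICE [3] preserve volume. For source-free systems, Zhu et al. [1] introduced R-VPNets and LA-VPNets. Building on [2], they proved that both approximate every flow map uniformly on compact sets. Related density results for compositions of shears appear in [5, 6] and, recently, in [7].

Density does not tell us what the constraint costs. It leaves open whether a flow with a small ordinary network might need a VPNet that is exponentially large in the dimension, or in the number of correct digits.

The closest quantitative results we know concern other models. Zhang et al. [9] embed a homeomorphism in an invertible network by doubling the dimension. Vardi, Yehudai and Shamir [10] simulate wide networks by narrow ones with polynomial overhead, with no requirement of invertibility. Geshkovski and Ruiz-Balet [8] obtain $L^2$ error $\varepsilon$ with $O(\varepsilon^{-2})$ switches for diffeomorphisms of Sobolev regularity above $D/2+2$, using flows that need not preserve volume. Their construction for general measure-preserving maps uses at least order $\varepsilon^{-D}$ switches.

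A general simulation by VPNets faces two obstacles. First, a VPNet has no working memory: every coordinate holds data, and nothing can be erased. Second, the usual splitting of a source-free field into two-dimensional pieces [11] requires integrating the field, and integration to high precision is #P-hard [12]. We overcome both obstacles when $D\ge3$, and show that the second is unavoidable when $D=2$. Our contributions are as follows.

- Under the hypotheses of [1], we give a size bound that is polynomial in the dimension whenever ordinary networks for the vector field have polynomial size.
- For $D\ge3$, we convert an ordinary network for the flow map into a VPNet, with overhead polynomial in the dimension and in the number of correct digits.
- We show that such a conversion in the plane would give polynomial-size circuits for #SAT.

Section 2 recalls the architectures and defines size. Section 3 states and proves the theorems. Section 4 applies them to high-dimensional versions of the examples in [1], and Section 5 discusses limitations.

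## 2. Learning problem and the VPNet architectures

Consider
$$\dot y=f(t,y),\qquad y(0)=x\in\mathbb R^D,\qquad \operatorname{div}_y f=0.$$
The task is to approximate the flow map $\phi(x)=y(T)$, which satisfies $\det\nabla\phi=1$.

Vectors carry the maximum norm $|\cdot|$, and derivatives carry the induced operator norms. We put $Q_R=[-R,R]^D$ and $\|F\|_U=\sup_U|F|$. Juxtaposition of maps means composition. The notation $x_i\mathrel{+}=h$ denotes the *shear* that adds to $x_i$ a function $h$ of the other coordinates. The activation $\sigma$ is any of ReLU, the sigmoid and $\tanh$.

### 2.1. Residual modules

A residual module adds to a block of coordinates a one-hidden-layer network of the remaining coordinates. An R-VPNet is a composition of such modules. We use only the *neuron shears*
$$x_i\mathrel{+}=a\,\sigma(kx_j+b),\qquad i\ne j. \tag{1}$$

### 2.2. Linear modules and activation modules

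A linear module is a product of linear block shears followed by a translation. An activation module adds to a block a linear function of the values $\sigma(x_j)$, with $j$ outside the block. An LA-VPNet alternates the two kinds.

For $k\ne0$, the shear (1) is an activation module conjugated by the linear module $(x_i,x_j)\mapsto(x_i/k,kx_j+b)$. For $k=0$, it is a translation. After rounding the parameters, our constructions therefore apply to both architectures with polynomially related sizes. Below, "VPNet" means either one.

### 2.3. Size

An *ordinary network* is any feedforward network with the above activations, with skip connections allowed. A network of any kind has *size at most $S$* if it has at most $S$ parameters, each of modulus at most $2^S$. A VPNet of size $S$ is an ordinary network of size polynomial in $S$ and $D$. Our concern is the converse.

## 3. Approximation results with size bounds

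Throughout, $C$ denotes constants that depend at most on the smoothness index $s$ below. In particular, they do not depend on $D$. We assume $0<\delta<1/2$.

**Theorem 1 (from a network for the vector field).** Let $D\ge2$, let $L,R,T\ge1$, and put $\omega=DRe^{LT}$. Let $f$ be a source-free $C^1$ field. Suppose that $|f|$ and the Lipschitz constant of $f$ in $(t,y)$ are at most $L$ on $[0,T]\times Q_{14R}$, and that trajectories starting in $U$ stay in $Q_R$ up to time $T$.

If an ordinary network $F$ of size $S$ is within $\delta$ of $f$ on $[0,T]\times Q_{14R}$, then there is a VPNet $\psi$ with
$$\operatorname{size}(\psi)\le (S\omega/\delta)^C,\qquad \|\phi-\psi\|_U\le\omega^C\delta\log(1/\delta).$$

Ordinary networks approximate every continuous field on compact sets. Theorem 1 therefore contains both approximation theorems of [1].

**Theorem 2 (from a network for the flow map).** Let $D\ge3$ and $s\ge2$ be integers, and let $\Lambda\ge2$. Let $\phi$ be a $C^s$ diffeomorphism of $\mathbb R^D$ with $\det\nabla\phi=1$ and
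$$|\phi(0)|,\quad |\nabla(\phi^{-1})|,\quad |\nabla^j\phi|\ \le\Lambda\qquad(1\le j\le s).$$
If an ordinary network $F$ of size $S$ is within $\delta$ of $\phi$ on $Q_{13\Lambda^3}$, then there is a VPNet $\psi$ with
$$\operatorname{size}(\psi)\le\big(SD\Lambda\log(1/\delta)\big)^C,\qquad \|\phi-\psi\|_{Q_\Lambda}\le(D\Lambda)^C\delta^{1-1/s}.$$

The network $F$ need not be injective or approximate any derivative. If $f$ and its first two spatial derivatives are continuous and bounded by $L$, its flow map satisfies the hypotheses with $s=2$ and $\Lambda=2e^{2LT}$.

**Theorem 3 (the plane is different).** There are time-one maps $\phi_n$ of planar source-free fields, supported in the unit disc and uniformly bounded in $C^2$, with the following properties.

1. On any fixed square, ordinary networks of size polynomial in $n$ and $\log(1/\delta)$ approximate $\phi_n$ within $\delta$.
2. If VPNets of size polynomial in $n$ approximate $\phi_n$ within $2^{-10n}$ on $Q_1$, then #SAT has polynomial-size Boolean circuits.

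Here #SAT is the problem of counting the satisfying assignments of a Boolean formula. By [22], Theorem 2 with $D=s=2$ would collapse the polynomial hierarchy.

### 3.1. Proofs

We work with a size parameter $n\ge D$. A quantity is *moderate* if it is bounded by $2^{\mathrm{poly}(n)}$. In each lemma, the polynomials in the conclusion depend only on those in the hypotheses. The lemmas are nested a bounded number of times, so the final exponents are constants. We assume $D\ge3$ until the proofs of the theorems.

Let $h$ be a map with moderate $|h(0)|$ and moderate Lipschitz constant.

- It is **computable** if, for every $q$, a Boolean circuit of size $\mathrm{poly}(n,q)$ evaluates it within $2^{-q}$ at the points of its domain having $q$ binary digits on each side of the binary point.
- If $h:\mathbb R^D\to\mathbb R^D$, it is **realizable** if, for every $p$, it is within $2^{-p}$ on $Q_{2^p}$ of a composition of $\mathrm{poly}(n,p)$ neuron shears with parameters bounded by $2^{\mathrm{poly}(n,p)}$.

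A scalar function of at most $D-1$ variables is realizable if its shear is.

Ordinary networks of size $\mathrm{poly}(n)$ are computable by fixed-point arithmetic. Computability is preserved by polynomially many sums and compositions, and by products of moderately bounded functions. If $w$ is computable and $\operatorname{Lip}(w)\le1/2$ on a Euclidean space, then $(\mathrm{id}+w)^{-1}$ is computable by contraction iteration.

We use three rules for realizability.

**(R1)** A composition of polynomially many realizable maps is realizable. Indeed, its partial compositions have moderate Lipschitz constants, so the errors can be telescoped. In particular, polynomially long sums of realizable functions are realizable.

**(R2)** Suppose $h$ has the two moderate bounds above. If, for every $p$, it is within $2^{-p}$ on $Q_{2^p}$ of a map realizable with parameter $n+p$, then $h$ is realizable.

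**(R3)** Realizability is preserved under conjugation by coordinate permutations, moderate translations, and diagonal maps that are moderate together with their inverses. These conjugations preserve the form (1).

Our first goal is to realize every computable shear. Commutators that borrow an occupied register, as in the next lemma, go back to Ben-Or and Cleve [15].

**Lemma 1.** Affine functions of one variable with moderate coefficients are realizable, and so is ReLU.

*Proof.* This is immediate when $\sigma$ is ReLU, and $\tanh$ reduces to the sigmoid by affine changes. Let $\sigma$ be the sigmoid. Difference quotients at a point where $\sigma'\sigma''\ne0$ approximate $t$ and $t^2$ within $2^{-p}$ on $[-2^p,2^p]$. They use boundedly many neurons, with parameters bounded by $2^{O(p)}$.

The identity $2x_2x_3=(x_2+x_3)^2-x_2^2-x_3^2$ expresses $Y:x_1\mathrel{+}=x_2x_3$ through boundedly many linear and quadratic shears. Let $Z:x_3\mathrel{+}=\sigma(x_2/\theta)$. Then $Z^{-1}YZY^{-1}$ adds $x_2\sigma(x_2/\theta)$ to $x_1$, and this differs from $\operatorname{ReLU}(x_2)$ by at most $\theta$.

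Take $\theta=2^{-p-1}$. All intermediate values and local Lipschitz constants are at most $2^{O(p)}$, so we may substitute the difference quotients. ∎

Hence continuous piecewise affine functions of one variable with boundedly many pieces and moderate coefficients are realizable. So is $(x_i,x_j)\mapsto(x_i/\theta,\theta x_j)$ when $\theta^{\pm1}$ are moderate, since it is a product of four linear shears.

A *program* is a polynomially long list of instructions acting on $x_2,\dots,x_D$. Each instruction is a realizable shear not involving $x_1$, or a reset $x_i\leftarrow0$. This is a variant of the register model of [14].

**Lemma 2.** The final value of any coordinate in a program is a realizable function of the initial $(x_2,\dots,x_D)$.

*Proof.* Replace each reset by $(x_1,x_i)\mapsto(x_1/\theta,\theta x_i)$. If there are $m$ resets, the program becomes an invertible map
$$\Theta(x_1,y)=(\theta^{-m}x_1,\Theta_\theta(y)).$$
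The original program is $\Theta_0$, and
$$|\Theta_\theta(y)-\Theta_0(y)|\le\theta\,2^{\mathrm{poly}(n)}(1+|y|).$$
Let $Z:x_1\mathrel{+}=\theta^{-m}x_j$, where $x_j$ is the output coordinate. Then $\Theta^{-1}Z\Theta$ is exactly the shear by the corresponding component of $\Theta_\theta$. Take $\theta=2^{-\mathrm{poly}(n,p)}$ and apply (R1) and (R2). ∎

A function $h$ of at most $D-2$ variables leaves one of $x_2,\dots,x_D$ spare. If $h$ is realizable, so is $\pi_m\circ\cdots\circ\pi_1\circ h$ for polynomially many realizable functions $\pi_i$ of one variable. To see this, reset the spare coordinate and add $h$ to it. Then alternate between two coordinates, resetting one and adding $\pi_i$ of the other.

In particular, iterates of the tent map $\vartheta(t)=\max(0,1-|2t-1|)$ are realizable. They give $\operatorname{dist}(t,\mathbb Z)$ on any moderate interval. They also give the square on $[0,1]$, by Yarotsky's identity [16]
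$$t^2=t-\sum_{i\ge1}4^{-i}\vartheta^{\circ i}(t).$$
By polarization, the product of two moderately bounded realizable functions of the same $D-2$ variables is realizable.

We fix some auxiliary functions. Let $\beta_r$ equal $1$ on $[-r,r]$, vanish outside $[-r-1,r+1]$, and be affine in between. Given a power of two $\eta\le1/16$ and a residue $a$ modulo $16$, put
$$\chi_a(t)=\sum_{k\equiv a}\beta_0(t/\eta-k).$$
Then $\sum_a\chi_a=1$. Let $J_a(t)=k$ when $|t-k\eta|\le7\eta$ and $k\equiv a$, with affine interpolation between these intervals.

The next proof uses shifted grids, as in [17], and piecewise affine operations on digits, as in [10, 18].

**Lemma 3.** Every computable function $h:\mathbb R^d\to\mathbb R$ with $d\le D-1$ is realizable.

*Proof.* Fix $p$ and replace $n$ by $n+p$. By (R2), it suffices to find a realizable function within $C2^{-p}$ of $h$ on $[-2^p,2^p]^d$.

*The case $d\le D-2$.* After dyadic rescaling and translation, the cube lies in $[1,2^m-1]^d$ and $\operatorname{Lip}(h)\le2^{-p}$, where $m=\mathrm{poly}(n)$.

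Choose a power of two $M$ with $d<M\le2d$. For $0\le a<M$, put
$$\rho_a(y)=\max\Big(0,\,1-\sum_j\beta_1\big(4M\operatorname{dist}(y_j-a/M,\mathbb Z)\big)\Big),$$
$$\lambda_a=\min\Big(1,\sum_{a'\le a}\rho_{a'}\Big)-\min\Big(1,\sum_{a'<a}\rho_{a'}\Big).$$
Each coordinate contributes to the sum defining $\rho_a$ for at most one $a$. Thus at every point some $\rho_a$ equals $1$, and the $\lambda_a$ form a partition of unity. On the cube they agree with bounded realizable functions. Where $\lambda_a>0$, each $y_j-a/M$ is farther than $1/(4M)$ from the integers.

For these inputs, a program can extract the digits of $\nu_j=\lfloor y_j-a/M\rfloor$. Subtract $a/M$ from each $y_j$ and reset a spare coordinate $w$. Let $\mathrm{st}$ be the ramp equal to $0$ below $-1/(4M)$ and to $1$ on $[0,\infty)$. Suppose $w$ holds $i$ digits and the next digit of $y_j$ has weight $2^e$. The instructions
$$w\mathrel{+}=2^i\,\mathrm{st}(y_j-2^e),\qquad y_j\mathrel{-}=2^e\,\mathrm{st}(w-2^i)$$
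transfer that digit to $w$. Repeat this for all $dm$ digits, in decreasing order of weight within each coordinate.

Take a circuit with $N$ wires that computes $h(\nu)$ within $2^{-p}$, and regard the integer $w$ as a string of $N$ bits. Consider the cyclic shift of the string, and the maps that replace its three leading bits by a function of those bits. On the integers in $[0,2^N)$, each agrees with a continuous piecewise affine function having boundedly many pieces and moderate coefficients. Polynomially many such operations perform any permutation of the bits, evaluate a gate, or clear a bit. They therefore simulate the circuit.

After rescaling and clipping the output, Lemma 2 gives a moderately bounded realizable $h_a$ with $|h_a-h|\le C2^{-p}$ wherever $\lambda_a>0$. The function $\sum_a\lambda_ah_a$ is the required approximation.

*The case $d=D-1$.* Let the variables be $x_2,\dots,x_D$. Put $R=2^p$, and choose $\eta$ with $1/\eta$ moderate and $\eta\operatorname{Lip}(h)\le2^{-p}$. Let $b$ be the piecewise affine staircase with $b(t)=k$ for $|t-3Rk|\le R$. Define
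$$h^*(x_3,\dots,x_D)=h\big(\eta b(x_3),\,x_3-3Rb(x_3),\,x_4,\dots,x_D\big),$$
clipped to a moderate range containing the values of $h$ on $[-2R,2R]^d$. On $[-R,R]^d$, the function $h$ is within $2^{-p}$ of
$$\sum_a\chi_a(x_2)\,h^*\big(x_3+3RJ_a(x_2),x_4,\dots,x_D\big).$$

The first case applies to $h^*$, to $J_a$, and to the explicit piecewise quadratic primitive $X_a$ of $\chi_a$. By conjugating with $x_3\mathrel{+}=3RJ_a(x_2)$, it remains to realize $\chi_a(x_2)h^*(x_3,\dots,x_D)$.

The commutator of $x_1\mathrel{+}=X_a(x_2)/\theta$ and $x_2\mathrel{+}=\theta h^*$ adds to $x_1$ the function
$$\frac{X_a(x_2+\theta h^*)-X_a(x_2)}{\theta}=\chi_a(x_2)h^*+O\big(\theta\,2^{\mathrm{poly}(n)}\big).$$
Rule (R2) finishes the proof. ∎

Call a composition of polynomially many computable shears a **word**. Words and their inverses are computable and realizable. Call a map **regular** if it is computable and $C^2$, with moderate second derivatives.

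We now approximate maps near the identity by words, without integrating them. In the next two lemmas, $c$ is a sufficiently small absolute constant. The first combines the coordinate factorization used in [19] with Bennett's method of erasing by the inverse map [13].

**Lemma 4.** Let $g=\mathrm{id}+w$ be a regular map of $\mathbb R^{D-1}$ with $\|w\|_{C^1}\le\lambda\le c/D$. There is a regular word $\hat g$ with
$$\hat g(u,0)=(g(u),0),\qquad \|\hat g-\mathrm{id}\|_{C^1}\le CD\lambda,\qquad |\nabla^2\hat g|\le CD\sup|\nabla^2w|.$$

*Proof.* Put $g^{(j)}=\mathrm{id}+(w_1,\dots,w_j,0,\dots,0)$, and define the computable functions
$$p_j=w_j\circ(g^{(j-1)})^{-1},\qquad q_j=w_j\circ(g^{(j)})^{-1}.$$
For $j=1,\dots,D-1$, apply the three shears
$$z\mathrel{+}=u_j+p_j(u),\qquad u_j\mathrel{+}=q_j(u_1,\dots,u_{j-1},z,u_{j+1},\dots),\qquad z\mathrel{-}=u_j.$$
They send $(g^{(j-1)}(y),0)$ to $(g^{(j)}(y),0)$. Their total displacement at a general point is
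$$(qe_j,\ p_j(u)-q),\qquad q=q_j\big(u+(z+p_j(u))e_j\big).$$
This has $C^1$ norm at most $C\lambda$ and second derivative at most $C\sup|\nabla^2w|$. Since $(1+C\lambda)^D\le C$, the chain rule gives the estimates. ∎

Let $E_t$ be translation by $te_1$, and put $\Omega=[-6,2]\times[-2,2]^{D-1}$. Recovering a map from its conjugate of a displacing translation is a standard device in diffeomorphism groups; see [20]. The next lemma constructs that conjugate from shears.

**Lemma 5.** Let $\Phi$ be regular on $\mathbb R^D$ and equal to the identity outside $Q_7$, with $\|\Phi-\mathrm{id}\|_{C^1}\le c/D$. Suppose $|\det\nabla\Phi-1|\le\mu$ on $\Omega$, where $1/\mu$ is moderate. Then there is a word $\Psi$ with
$$\|\Psi\Phi-\Phi E_4\|_{E_{-4}Q_1}\le C\mu.$$

*Proof.* We may assume $\mu$ is below a small absolute constant, since otherwise $\Psi=E_4$ works. Write $x=(u,z)$ with $z=x_D$. We will choose $\eta$ small, with $1/\eta$ moderate.

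Fix a residue $a$ modulo $16$. Let $k$ range over the integers with $k\equiv a$ and $|k\eta|\le2$. Define $g_k$ and $h_k$ by
$$\Phi(u,k\eta)=\big(g_k(u),\ k\eta+h_k(g_k(u))\big).$$
Both $g_k-\mathrm{id}$ and $h_k$ are supported in $[-7,7]^{D-1}$ and have $C^1$ norm $O(c/D)$. Set
$$K_k^r=\{|x_2|\le20+r,\ |z-k\eta|\le r\eta\},\qquad V_k:z\mathrel{+}=h_k(u).$$
Let $b$ be the piecewise affine staircase with $b(t)=j$ for $|t-100j|\le40$. In each sum over $k$ below, at most one term is nonzero at a given point, and its index is found by rounding. These sums are therefore computable.

*Step 1: motion along the slabs.* Let $P$ consist of the shear $x_2\mathrel{+}=100J_a(z)$ followed by $z\mathrel{-}=\eta b(x_2)$. On $K_k^7$, it is the translation $P_k$ by $(100ke_2,-k\eta)$. Thus it lays the slabs side by side along $z=0$.

Apply Lemma 4 to
$$g(u)=u+\sum_k(g_k-\mathrm{id})(u-100ke_2),$$
and put $H=P^{-1}\hat gP$ and $H_k=P_k^{-1}\hat gP_k$. The map $H_k$ is close to the identity in $C^1$ and preserves $z=k\eta$. Hence $H_k(K_k^2)\subset K_k^3$, and $H=H_k$ on $K_k^2$. Moreover,
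$$V_kH_k=\Phi\quad\text{on }\{z=k\eta,\ |x_2|\le40\}. \tag{2}$$

*Step 2: bending the slabs.* Let $\zeta$ be the last component of $\Phi^{-1}$. It equals $k\eta$ on the graph of $k\eta+h_k$, and its Lipschitz constant is at most $1+Cc$. Therefore
$$|\zeta-k\eta|\le7\eta\quad\text{within distance }\eta\text{ of }V_k(K_k^4). \tag{3}$$
In particular, the map $V_*$ on $\bigcup_kK_k^4$ that equals $V_k$ on $K_k^4$ is injective.

For a second residue $a'$, let $N_{a'}$ be the word that applies, in order,
$$\begin{aligned}
z&\mathrel{+}=100J_{a'}(x_2),\\
x_2&\mathrel{+}=100J_a\big(z-100b(z)\big),\\
z&\mathrel{+}=\textstyle\sum_kh_k(u-100ke_2),\\
x_2&\mathrel{-}=100J_a\big(\zeta(x_1,\eta b(z),x_3,\dots,x_{D-1},z-100b(z))\big),\\
z&\mathrel{-}=100J_{a'}(x_2).
\end{aligned}$$
Suppose $x\in K_k^4$ and $|x_2-l\eta|\le\eta$ for some $l\equiv a'$. The first three shears add $100l$, $100k$ and the original $h_k(u)$, respectively. The fourth subtracts $100k$, by (3), and the fifth subtracts $100l$. Thus $N_{a'}x=V_*x$.

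Such points contain the support of the shear
$$Z_{a'}:\quad x_1\mathrel{+}=100\,\chi_{a'}(x_2)\,\beta_{23}(x_2)\sum_k\beta_3(z/\eta-k).$$
It follows that
$$N_{a'}Z_{a'}N_{a'}^{-1}V_*=V_*Z_{a'}\quad\text{on }\bigcup_kK_k^4.$$
On the support of $Z_{a'}$, this holds because $N_{a'}=V_*$ there. Off the support, injectivity of $V_*$ shows that $V_*x\notin N_{a'}(\operatorname{supp}Z_{a'})$, so both sides equal $V_*x$.

The product of the sixteen $Z_{a'}$ is $E_{100}$ on each $K_k^3$. Also, $V_k$ is the identity where $x_1\le-7$. Consequently the word
$$V=\Big(\prod_{a'}N_{a'}Z_{a'}N_{a'}^{-1}\Big)E_{-100}$$
equals $V_k$ on $K_k^3\cap\{x_1\le93\}$. With $A_a=VH$, we obtain
$$A_a=V_kH_k\quad\text{on }K_k^2\cap\{|x_1|\le20\}. \tag{4}$$

*Step 3: covering the gaps.* Define
$$X_a:\ x_1\mathrel{+}=4\beta_2(x_2)\sum_k\beta_0(z/\eta-k),\qquad Y:\ x_2\mathrel{+}=6\beta_6(x_1),$$
and put $B_a=X_aY^{-1}X_a^{-1}Y$. On $\Omega$ we have $B_a=X_a$, because $Y$ moves $\Omega$ off the support of $X_a$. The factors cancel when $|x_1|>11$ or $|x_2|>9$. Hence
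$$\operatorname{supp}B_a\subset\bigcup_k\{|x_1|,|x_2|\le11,\ |z-k\eta|\le\eta\}.$$
We claim that $\Psi=\prod_aA_aB_aA_a^{-1}$ has the required property.

Put $G_k=\Phi^{-1}V_kH_k$. For small $c$, both $G_k$ and its inverse are within $1/4$ of the identity in $C^1$. Their second derivatives have a moderate bound $\kappa\ge1$ that is independent of $\eta$. Choose $\eta$ with $\kappa\eta\le\mu$.

By (2), $G_k$ fixes the relevant part of $z=k\eta$ pointwise. At points $(u,k\eta)\in\Omega$, this gives
$$\partial_z(G_k)_D=\det\nabla G_k=\frac1{\det\nabla\Phi}=1+O(\mu).$$
Use the norm $|(u,z)|_\eta=|u|+|z|/\eta$. Taylor's formula yields
$$|G_k^{\pm1}(u,z)-(u,z)|_\eta\le C\mu \tag{5}$$
whenever $(u,k\eta)\in\Omega$ and $|z-k\eta|\le2\eta$. Each $X_a$ is $C$-Lipschitz in this norm.

Let $G=\Phi^{-1}A_a$, and suppose $x$ and $X_ax$ lie in $\Omega$ at distance at least $1/2$ from its boundary. There are two cases.

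- If $|z-k\eta|\le3\eta/2$ for some $k$, then (4) gives $GB_aG^{-1}x=G_kX_aG_k^{-1}x$. By (5), this is within $C\mu$ of $X_ax$ in the norm $|\cdot|_\eta$.
- Otherwise $x\notin G(\operatorname{supp}B_a)$, since that set lies within $5\eta/4$ of the hyperplanes $z=k\eta$. Then $GB_aG^{-1}x=x=X_ax$.

On $E_{-4}Q_1$, the product of the sixteen $X_a$ is $E_4$, and its partial products stay in $[-5,1]\times[-1,1]^{D-1}$. Applying the preceding estimate sixteen times gives $\Phi^{-1}\Psi\Phi=E_4+O(\mu)$ there. Composing with $\Phi$ proves the lemma. ∎

**Proposition 1.** There is an absolute $c_0>0$ with the following property. Let $\gamma$ be regular on $Q_5$, with
$$\|\gamma-\mathrm{id}\|_{C^1}\le c_0D^{-4},\qquad |\det\nabla\gamma-1|\le\mu,$$
where $1/\mu$ is moderate. Then a word approximates $\gamma$ within $C\mu$ on $Q_1$.

*Proof.* We use cutoffs that are products of fixed $C^2$ piecewise polynomial functions of one variable. They have $C^1$ norm $O(D)$. First cut off $\gamma-\mathrm{id}$ between $Q_4$ and $Q_5$, keeping the name $\gamma$.

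Apply Lemma 4 to the last $D-1$ components of $\gamma$ on $x_1=-2$, with $x_1+2$ in the role of $z$, and follow the result by a shear in $x_1$. This gives a regular word $W$ with
$$W=\gamma\text{ on }\{x_1=-2\},\qquad \|W-\mathrm{id}\|_{C^1}\le Cc_0D^{-2}.$$

Let $\xi$ be a fixed $C^2$ piecewise polynomial function that equals $0$ below $0$ and $1$ above $1$. For a small dyadic $\theta$, put
$$\Phi_0=W+\xi\Big(\frac{x_1+2}{\theta}\Big)(\gamma-W).$$
Since $\gamma-W$ vanishes on $x_1=-2$, we have $\|\Phi_0-\mathrm{id}\|_{C^1}\le Cc_0D^{-2}$, uniformly in $\theta$.

Consider a point of $\Omega$ with $-2\le x_1\le-2+\theta$. Let $M_0$ and $M_1$ be the derivatives of $W$ and $\gamma$ at its projection onto $x_1=-2$. At the point considered,
$$\nabla\Phi_0=M_0+t(M_1-M_0)+O\big(\theta\,2^{\mathrm{poly}(n)}\big),\qquad |t|\le C.$$
The matrices $M_0$ and $M_1$ differ only in their first column. The determinant is therefore affine in $t$, and equals $1$ at $t=0$ and $1+O(\mu)$ at $t=1$. So we can choose $\theta$, with $1/\theta$ moderate, such that $|\det\nabla\Phi_0-1|\le C\mu$ throughout $\Omega$.

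Cut off $\Phi_0-\mathrm{id}$ between $Q_6$ and $Q_7$ to obtain $\Phi$. For small $c_0$, Lemma 5 applies and gives a word $\Psi$. We have $\Phi=\gamma$ on $Q_1$ and $\Phi=W$ on $E_{-4}Q_1$. Thus $\Psi WE_{-4}$ is the required word. ∎

The last lemma replaces exact evaluations by approximate samples.

**Lemma 6.** Let $\gamma$ be $C^s$ on $Q_6$, where $s\ge2$, and suppose
$$\det\nabla\gamma=1,\qquad \|\gamma-\mathrm{id}\|_{C^1}\le\tfrac12c_0D^{-4},\qquad |\nabla^s\gamma|\le K.$$
Assume that $K\ge1$ and $1/\delta$ are moderate, and that circuits of size $\mathrm{poly}(n,q)$ evaluate $\gamma$ within $\delta$ at $q$-digit points. Then a word approximates $\gamma$ within $D^CK\delta^{1-1/s}$ on $Q_1$.

*Proof.* We may assume that the asserted bound is at most $1$ for a large $C$, since otherwise the identity works. Choose powers of two $h\asymp\delta^{1/s}$ and $D<M\le2D$. Consider the grids
$$h\big(\mathbb Z^D+(a/M)(1,\dots,1)\big),\qquad 0\le a<M.$$

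For each cell meeting $Q_5$, with lower corner $y$, interpolate the outputs of one fixed circuit at the points $y+h\alpha$, where $\alpha\in\mathbb N_0^D$ and $\sum_i\alpha_i<s$. Newton's forward-difference formula gives an interpolant of degree less than $s$ with at most $D^C$ terms, and it reproduces polynomials of that degree. Let $p_a$ be the resulting piecewise polynomial on grid $a$. Comparison with Taylor polynomials gives, on each cell,
$$|p_a-\gamma|+h|\nabla p_a-\nabla\gamma|\le D^C(\delta+Kh^s).$$

Let $\rho_a$ be a product of $C^2$ piecewise polynomial cutoffs with values in $[0,1]$. Choose it to vanish within $h/(4M)$ of the hyperplanes of grid $a$, and to equal $1$ at distance at least $h/(2M)$ from them. As in Lemma 3, $\sum_a\rho_a\ge1$. The functions $\lambda_a=\rho_a/\sum_{a'}\rho_{a'}$ therefore have gradients at most $D^C/h$.

The map $\tilde\gamma=\sum_a\lambda_ap_a$ is regular on $Q_5$, and
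$$\|\tilde\gamma-\gamma\|_{C^1}\le e:=D^CK\delta^{1-1/s}.$$
Both derivatives are within $1/D$ of the identity matrix, so $|\det\nabla\tilde\gamma-1|\le CDe$. Apply Proposition 1 to $\tilde\gamma$. ∎

We now prove the three theorems.

**Proof of Theorem 1.** Take $n=S\omega/\delta$. We may assume that $\delta$ is below any fixed negative power of $\omega$, since otherwise the identity satisfies the estimate after increasing $C$.

We first make $F$ source-free. Fix a time and omit it from the notation. Let $\rho$ be a product of fixed smooth probability densities supported in $[-1,1]$, and set
$$\rho_a(y)=a^{-D}\rho(y/a),\qquad k_a^j(y)=y_j\rho_a(y)/a,\qquad G=F*\rho.$$
On $Q_{13R}$, define $(\Pi F)_i=\sum_j\partial_jH_{ij}$, where
$$H_{ij}(y)=\int_0^1\theta^{D-2}\big(y_jG_i(\theta y)-y_iG_j(\theta y)\big)\,d\theta+\int_\delta^1(k_a^j*F_i-k_a^i*F_j)(y)\,da.$$
The matrix $H$ is antisymmetric, so $\Pi F$ is source-free.

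When this operator is applied to $f$, the first integral contributes $f*\rho$, by direct differentiation. The second contributes $f*(\rho_\delta-\rho)$, because $\partial_a\rho_a=-\sum_j\partial_jk_a^j$. Thus $\Pi f=f*\rho_\delta$. Since $\|\partial_lk_a^j\|_{L^1}\le C/a$, we obtain
$$|\Pi F-f|\le\omega^C\delta\log(1/\delta). \tag{6}$$
The derivatives of $H$ up to any fixed order are bounded by $(\omega/\delta)^C$.

Each component of $\Pi F$ is a sum of $\mathrm{poly}(D)$ terms of the form
$$c(y)\int F_i(\theta y-\xi)\,d\nu(\theta,\xi).$$
Here $c(y)$ is $1$ or a coordinate of $y$, and $\nu$ is a signed measure, independent of $y$, of total variation at most $C\log(1/\delta)$. Sample from these measures and apply Hoeffding's inequality on a grid. Since $F$ has a moderate Lipschitz constant, a grid of $2^{\mathrm{poly}(n)}$ points suffices. Hence, for any fixed power $\delta'$ of $\delta/\omega$, there are $\mathrm{poly}(n)$ samples giving uniform error $\delta'$. We build these samples into a circuit.

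Divide $[0,T]$ into equal steps of length $\tau\asymp(\delta/\omega)^{C_1}$, with $C_1$ large. On each step, freeze $\Pi F$ at the initial time and let $\gamma$ be its time-$\tau$ map. By (6), $\gamma$ differs from the true step map by at most $\tau\omega^C\delta\log(1/\delta)$ on $Q_{2R}$.

Suppose $D\ge3$. After rescaling by $2R$, the map $\gamma$ satisfies the derivative bounds of Lemma 6 with $s=2$ and $K=1$. Euler's method with $\lceil1/\delta'\rceil$ substeps evaluates it within $C\delta'$. For a suitable $\delta'$, that lemma gives a word within $\tau\delta$ of $\gamma$ on $Q_{2R}$.

Suppose instead that $D=2$. Cut off the stream function $H_{12}$ between $Q_{3R}$ and $Q_{4R}$, and truncate its Fourier series on $Q_{13R}$. On $Q_{3R}$, this approximates $\Pi F$ within $\delta$ by $(\omega/\delta)^C$ source-free plane waves, each of $C^1$ norm at most $(\omega/\delta)^C$. For large $C_1$, the composition of their time-$\tau$ flows is $\gamma+O(\tau\delta)$ on $Q_{2R}$. Each of these flows is a sinusoidal shear conjugated by a rotation. The rotation is a product of boundedly many linear shears, and sums of steep steps approximate the profile to any inverse-polynomial accuracy with polynomially many neurons.

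In either case, each step is approximated within $\tau\omega^C\delta\log(1/\delta)$ by a VPNet of size $\mathrm{poly}(n)$. The true step maps are $e^{L\tau}$-Lipschitz on $Q_{2R}$. Summing the errors gives the stated bound and shows inductively that the approximate trajectories remain in $Q_{2R}$. ∎

**Proof of Theorem 2.** Take $n=\lceil SD\Lambda\log(1/\delta)\rceil$. As before, we may assume that $\delta$ is below any fixed negative power of $D\Lambda$. By subtracting a constant from $\phi$ and $F$, assume $\phi(0)=0$.

First, circuits of polynomial size evaluate $\phi^{-1}$ within $C\Lambda\delta$ on $Q_{12\Lambda^2}$. To see this, let $J$ be the matrix of difference quotients of $F$ at $x$, with step comparable to $\sqrt\delta$. Then
$$|J-\nabla\phi(x)|\le CD\Lambda\sqrt\delta,\qquad |J^{-1}|\le2\Lambda.$$
If $|\phi(x)-y|\le e\le\Lambda^{-C}$, Taylor's formula shows that $x'=x-J^{-1}(F(x)-y)$ satisfies
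$$|\phi(x')-y|\le e/2+C\delta.$$
Start at $x=0$ and move the target from $0$ to $y$ in $\Lambda^{O(1)}$ small increments, taking one such step after each. Then take $O(\log(1/\delta))$ further steps. All evaluations lie in $Q_{13\Lambda^3}$, and polynomially many digits suffice.

Next use the classical rescaling isotopy
$$\phi_t(x)=\phi(tx)/t\quad(0<t\le1),\qquad \phi_0(x)=\nabla\phi(0)x.$$
Each $\phi_t$ preserves volume and satisfies the derivative bounds assumed for $\phi$. Also,
$$|\nabla\phi_t(x)-\nabla\phi_{t'}(x)|\le\Lambda|t-t'||x|,\qquad |\phi_t(x)-\phi_{t'}(x)|\le\Lambda|t-t'||x|^2.$$

Put $\gamma_j=\phi_{j/m}\phi_{(j-1)/m}^{-1}$ for $1\le j\le m$. On $Q_{12\Lambda^2}$,
$$\|\gamma_j-\mathrm{id}\|_{C^1}\le\Lambda^C/m,\qquad |\nabla^s\gamma_j|\le\Lambda^C.$$
By the first part of the proof, circuits evaluate $\gamma_j$ there within $m\Lambda^C\delta$. Take $m\asymp(D\Lambda)^{C_1}$ with $C_1$ large, and rescale by $2\Lambda^2$. Lemma 6 gives words within $(D\Lambda)^C\delta^{1-1/s}$ of the $\gamma_j$ on $Q_{2\Lambda^2}$.

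The matrix $\phi_0$ is itself a word. In its QR factorization, the orthogonal factor is a product of $O(D^2)$ plane rotations, and the triangular factor has moderate entries and moderate inverse diagonal. Both factors are products of polynomially many linear shears with moderate coefficients.

Finally, $\phi=\gamma_m\cdots\gamma_1\phi_0$. Every consecutive product of the $\gamma_j$ is $\Lambda^2$-Lipschitz, and $\phi_t(Q_\Lambda)\subset Q_{\Lambda^2}$. Telescoping the errors gives the asserted bound and keeps all intermediate points in $Q_{2\Lambda^2}$. Lemma 3 and (R1) turn the resulting word into a VPNet of size $\mathrm{poly}(n)$. ∎

The last proof encodes counting in an integral, following Friedman [12]. The link between areas and winding of pairs of points is familiar from the Calabi invariant [21].

**Proof of Theorem 3.** For $0\le\alpha,\nu<2^n$, let $\mathrm{Sat}(2^n\alpha+\nu)$ equal $1$ if $\alpha$ encodes a formula satisfied by the assignment $\nu$, and $0$ otherwise. Put
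$$N_\alpha=\sum_\nu\mathrm{Sat}(2^n\alpha+\nu).$$
Let $\xi(t)=t^3(1-t)^3$ on $[0,1]$, extended by zero. With $I=(x_1^2+x_2^2)/2$, define
$$w(I)=4^{-3n}\sum_{a=0}^{4^n-1}\mathrm{Sat}(a)\,\xi\big(4^n(4I-1)-a\big).$$

Let $\phi_n$ rotate each circle about the origin through the angle $w(I)$. It is the time-one map of the source-free field $w(I)(-x_2,x_1)$, whose $C^2$ norm is $O(4^{-n})$. At most one term of the sum is nonzero at any point, so $\phi_n$ is computable. Apply Lemma 3 in dimension three to each component, and set the coordinate receiving the output to zero initially. This proves the first assertion.

For the second, let $\ell$ be the segment of the positive $x_1$-axis on which
$$1+\alpha2^{-n}\le4I\le1+(\alpha+1)2^{-n},$$
oriented outward. Its endpoints are fixed by $\phi_n$. Since $\int\xi=1/140$,
$$\int_{\phi_n(\ell)}x_1\,dx_2=\int I\,dw=-\int w\,dI=-\frac{2^{-8n}}{560}N_\alpha. \tag{7}$$

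Let $\psi$ be a VPNet as in the hypothesis. After rounding its parameters to polynomially many digits, its error on $Q_1$ is at most $\varepsilon=2^{1-10n}$. It is a composition of $m=\mathrm{poly}(n)$ shears, each with an affine or one-neuron profile $h$.

If $H'=h$, pulling back $x_1dx_2$ by such a shear adds either $dH(x_2)$ or $d\big(x_1h(x_1)-H(x_1)\big)$. These primitives are explicit for all three activations. Following the two endpoints of $\ell$ through the network therefore computes $\int_{\psi(\ell)}x_1dx_2$ within $\varepsilon$. This is done by one polynomial-size circuit with input $\alpha$.

It remains to compare that integral with (7). Join the corresponding endpoints of $\psi(\ell)$ and $\phi_n(\ell)$ by segments, forming a closed curve $\Gamma$. The straight homotopy between the two arcs shows that the winding number of $\Gamma$ vanishes outside the $\varepsilon$-neighbourhood of $\phi_n(\ell)$. This neighbourhood has area $O(\varepsilon)$.

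Inside it, the winding number is $O(m)$. Indeed, turn on the shears one at a time, each linearly in time. During one shear, the difference of two distinct points moves along a segment avoiding zero, so it turns by less than $\pi$. Apply this to a point $b\notin\ell$ paired with each endpoint of $\ell$. By homotopy invariance, the total angle of $\psi(\ell)$ about $\psi(b)$ has modulus at most $(2m+1)\pi$. Every point off $\psi(\ell)$ has the form $\psi(b)$. For large $n$, the arc $\phi_n(\ell)$ is a graph over the $x_1$-axis, so it and the two segments contribute bounded angles.

Green's formula now gives
$$\Big|\int_{\psi(\ell)}x_1\,dx_2-\int_{\phi_n(\ell)}x_1\,dx_2\Big|\le Cm\,2^{-10n}.$$
For large $n$, this estimate and (7) determine the integer $N_\alpha$ by rounding. ∎

## 4. Examples

### 4.1. Volterra equations

The periodic lattice
$$\dot y_i=y_i(y_{i+1}-y_{i-1}),\qquad i\in\mathbb Z/D\mathbb Z,\quad D\ge3,$$
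is source-free, and $D=3$ is the first example of [1]. The flow preserves nonnegativity and $\sum_iy_i$, so trajectories from $[0,1]^D$ stay in $Q_D$. For $T\ge1$ and $\varepsilon<1/2$, its time-$T$ map is approximated within $\varepsilon$ on $[0,1]^D$ by a VPNet of size
$$\big(DT\log(1/\varepsilon)\big)^C.$$

To see this, let $L=O(D^2)$ bound the field and its derivatives on the complex polydisc of radius $12D$. Solutions starting in $Q_{10D}$ are holomorphic for $|t|\le1/L$. For a step $\tau\asymp D^{-C}$ dividing $T$, the Taylor recursion therefore evaluates the step map to $q$ digits with $\mathrm{poly}(D,q)$ bit operations.

Rescale by $2D$ and apply Proposition 1, with local error $\varepsilon\tau e^{-LT}/T$. The logarithm of the reciprocal error is polynomial in $D$, $T$ and $\log(1/\varepsilon)$. Composing $T/\tau$ copies proves the claim.

### 4.2. Charged particle dynamics

Consider $N$ particles in $\mathbb R^3$ governed by
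$$\dot x_i=v_i,\qquad \dot v_i=E(x_i)+v_i\times B(x_i)+\frac1N\sum_jK(x_i-x_j),$$
where $E$, $B$ and $K$ are fixed and bounded in $C^1$. This is a source-free system with $D=6N$. For fixed $T$ and $U=Q_1$, the constants $R$ and $L$ of Theorem 1 do not depend on $N$.

The field is assembled from $O(N^2)$ Lipschitz functions of at most six variables. Ordinary networks of size polynomial in $N/\delta$ therefore approximate it within $\delta$. By Theorem 1, a VPNet of size polynomial in $N/\varepsilon$ approximates the flow within $\varepsilon$, uniformly on $Q_1$.

## 5. Conclusions and future works

We have strengthened the density theorems of [1] to comparisons with arbitrary feedforward networks. For fixed time and Lipschitz bounds, VPNets avoid exponential dependence on the dimension whenever ordinary networks for the vector field do. For smooth flow maps in dimension at least three, they also inherit polynomial dependence on the number of correct digits. Under a standard complexity assumption, that dimension threshold is sharp.

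The exponents $C$ are large and have not been optimized, so the results are not intended to give sharp rates for a smoothness class in fixed dimension. The general bounds also grow exponentially in $LT$, and they require the ordinary network to be accurate on a larger cube than the VPNet.

Two questions remain. Can the overhead be made nearly linear in $S$? If a network for $\phi^{-1}$ is also supplied, can the dependence on $\Lambda$ in Theorem 2 be made polylogarithmic?
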